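\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Exact order for max-min neural networks]{The Exact Order of Approximation by Max-Min Neural Networks, and Their Advantage over Sigmoidal Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well multivariate functions can be approximated when one layer of sigmoidal neurons is combined by maxima and minima alone. On the H\"older class of order $s>0$ in $r\ge2$ variables, networks with $N$ neurons and operations have the exact order $(N\log N)^{-s/r}+N^{-1}$ in every $L^p$. One fixed network attains it, and only its thresholds depend on the target. For weighted sums of $N$ neurons with coefficients bounded by $B$, we prove the lower bound $(N\log\log(NB))^{-s/r}$. It holds for a class of piecewise analytic sigmoidal functions that contains the logistic function, and it is sharp in this class. For polynomially bounded coefficients it replaces the logarithm in the bound of Maiorov and Meir by an iterated logarithm. Consequently, logistic max-min networks have a better order than such logistic sums exactly when $s<r$.
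\end{abstract}
\maketitle

\heading{1. Introduction and Preliminary}

A neuron with weight $\bar a\in\R^r$ and threshold $b\in\R$ responds to an input $\bar y\in\R^r$ with the number $\mu(\bar a\cdot\bar y+b)$. The classical network with one hidden layer adds up $N$ such responses:
\[
F(\bar y)=\sum_{i=1}^N c_i\,\mu(\bar a_i\cdot\bar y+b_i).\tag{1.1}
\]
\noindent\textbf{Sigmoidal function:} Throughout, $\mu:\R\to[0,1]$ is non-decreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

Multivariate sigmoidal operators built from sums were studied by Anastassiou \cite{Ana} and by Costarelli and Spigler \cite{CS}. Bede and his coauthors \cite{Bede} proposed to replace the sum and the product in approximation operators by other semiring operations. In this direction, Costarelli and Vinti \cite{CV} treated max-product neural network operators, and Aslan \cite{Asl} treated max-min ones; see also \cite{ADE}. Yadav, Singh and Dai \cite{YSD} recently introduced multivariate max-min operators. They proved convergence, estimated the rate, and observed numerically that the error is smaller than that of the classical operator by a constant factor. Behind these works lies the question whether maxima and minima really approximate better than sums at the same cost. No operator based on $N$ samples can beat the order $N^{-s/r}$ on a class of smoothness $s$ (Remark 3.3), so we ask the question for the networks themselves.

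For the sums (1.1) with logistic activation, Mhaskar \cite{Mha} obtained the order $N^{-s/r}$. Fu and Wang \cite{FW} and Li, Mao and Xu \cite{LMX} obtain the corresponding Sobolev rates with hidden weights chosen in advance. The best lower bound known to us is $(N\log N)^{-s/r}$, due to Maiorov and Meir \cite{MM}; see \cite{Pin,Goe}, and \cite{MSX} for the same gap with other activations. Maxima and minima also appear in the monotone networks of Sill \cite{Sill} and in sorting networks \cite{ALG,GKL}. The latter alternate them with linear layers, which are not allowed here.

We use the following notation. Let $r\ge2$ and $\cR=[0,1]^r$; other boxes reduce to this one by an affine map. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\cR)$, $1\le p\le\infty$, and $\vee,\wedge$ for maximum and minimum. The bracket $[\,\cdot\,]$ equals $1$ if the statement in it is true and $0$ otherwise. For $s>0$ put $d=\lceil s\rceil-1$. The space $C^s$ consists of the functions whose derivatives of order at most $d$ are bounded and whose derivatives of order $d$ are H\"older continuous with exponent $s-d$. Let $H^s$ be the set of $h:\cR\to[0,1]$ for which these bounds and H\"older constants are at most $1$. For a family $\mathcal F$ of functions, put
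\[
E_p(\mathcal F):=\sup_{h\in H^s}\ \inf_{F\in\mathcal F}\|h-F\|_p .
\]
This quantity is non-decreasing in $p$. Constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $r,s,\mu$. We always take $N\ge3$ and $B\ge1$.

\stmt{Definition 1.1.} A \emph{max-min network of size $N$} is a list of functions $g_1,\dots,g_N$. Each of them is a neuron $\mu(\bar a\cdot\bar y+b)$, a constant in $[0,1]$, or the maximum or minimum of two earlier members of the list. Its output is $g_N$. The outputs of networks of size at most $N$ form the set $\cM_N$. The sums (1.1) with $|c_i|\le B$ and arbitrary $\bar a_i,b_i$ form the set $\cS_N(B)$.

\medskip
Members of both sets are evaluated with $O(N)$ operations. The next lemma follows by induction along the list.

\stmt{Lemma 1.2.} Write the output of a max-min network as $\Lambda(\xi)$, where $\xi$ is the vector of the values of its neurons.
\begin{itemize}
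\item[($C_1$)] If $\eps\ge0$ and $\xi_i\le\xi_i'+\eps$ for all $i$, then $\Lambda(\xi)\le\Lambda(\xi')+\eps$.
\item[($C_2$)] The number $\Lambda(\xi)$ is one of the $\xi_i$ or one of the constants.
\end{itemize}

Some of our results need some of the following conditions on $\mu$.
\begin{enumerate}
\item[(a)] On some interval, $\mu$ is of class $C^2$ and $\mu'>0$.
\item[(b)] There is $\alpha>0$ with $|\mu(y)-[y>0]|\le C|y|^{-\alpha}$ for $y\ne0$.
\item[(c)] There are $t_1,\dots,t_J\in\R$ such that $\mu(y)=\sum_{j=1}^J\sigma_j(y-t_j)$ for $y\notin\{t_1,\dots,t_J\}$. Here each $\sigma_j$ is real on $\R\setminus\{0\}$, is holomorphic on a double sector
\[
\Omega=\{z\ne0:\ |\arg z|<\vartheta\ \text{ or }\ |\arg(-z)|<\vartheta\},\qquad 0<\vartheta<\pi/4,
\]
and satisfies $|\sigma_j(z)|+|\sigma_j'(z)|\le C(1+|z|)^{\nu}$ there, for some $\nu\ge0$.
\end{enumerate}
In (c), the two halves of $\sigma_j$ need not be related. The logistic, hyperbolic tangent and ramp functions satisfy all three conditions.

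Our main results are
\[
E_p(\cM_N)\asymp(N\log N)^{-s/r}+N^{-1}\tag{1.2}
\]
under (a), proved in Theorems 2.1 and 3.1, and
\[
E_p(\cS_N(B))\ge c\,\bigl(N\log\log(NB)\bigr)^{-s/r}\tag{1.3}
\]
under (b) and (c), proved in Theorem 4.1. The bound of \cite{MM} has the same order as (1.2) when $s<r$, so it cannot separate the two kinds of network. The bound (1.3) does. Informally, a sum does not see the order of its terms and so loses $\log N!$ of the information in its hidden layer, while maxima and minima can read this information. Section 5 shows that (1.3) is sharp under our conditions, and that for the logistic function the advantage of $\cM_N$ ends at $s=r$.

We collect the standard facts used in the counting arguments.

\stmt{Lemma 1.3.}
\begin{itemize}
\item[($A_1$)] (Kolmogorov and Tikhomirov \cite{KT}.) For $0<\delta\le1$, a bounded subset of $C^s(\cR)$ contains a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-r/s})$ elements, where $C$ also depends on the bound.
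\item[($A_2$)] (Sauer's lemma, see \cite{AB}.) Open and closed half-spaces cut at most $(P+1)^{r+1}$ subsets from a set of $P$ points of $\R^r$.
\item[($A_3$)] (Warren \cite{War}.) If $p_1,\dots,p_P$ are real polynomials of degree at most $D\ge1$ in $v\le P$ variables, then the vector $([p_k>0])_{k\le P}$ takes at most $(4eDP/v)^v$ values.
\item[($A_4$)] (Hoeffding's inequality.) At most $2^Pe^{-P/8}$ vectors of $\{-1,1\}^P$ differ from a given one in at most $P/4$ places.
\end{itemize}
Warren counts vectors of strict signs. The form ($A_3$) follows on subtracting a small positive constant from each $p_k$.

\heading{2. Rate of approximation for multivariate max-min neural networks}

We begin with the direct theorem, which needs none of the conditions (a)--(c).

\stmt{Theorem 2.1.} For every $N$ and every $h\in H^s$ there is a max-min network $\mathcal W_N(h)$ of size at most $N$ such that
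\[
\sup_{\bar y\in\cR}|\mathcal W_N(h;\bar y)-h(\bar y)|\le C\bigl((N\log N)^{-s/r}+N^{-1}\bigr).
\]
The weights, the constants and the arrangement of the maxima and minima are independent of $h$; only the thresholds depend on $h$. Under (b), all weights and thresholds are bounded by $N^C$.

\medskip
The proof simulates a Boolean circuit, by which we mean a circuit of negations and binary conjunctions and disjunctions. A logarithmic saving is classical for circuits whose wiring may depend on the target, see Lupanov \cite{Lup}; for circuits that approximate continuous functions, see Ofman \cite{Ofm}. Our wiring is fixed, and each neuron shows only one bit at a given point. We obtain the saving from the write-once memory code of Rivest and Shamir \cite{RS}, in the following form.

\stmt{Lemma 2.2.} Let $m$ be a power of two, let $V$ be the vector space over $\mathbb F_2$ with $4m$ elements, and let $w_0,\dots,w_{m-1}\in V$. There are numbers $t_v\in\{0,\frac1m,\dots,\frac{m-1}m,3\}$, $v\in V$, such that for all $y\in[0,2]$,
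\[
\sum_{v\in V}[y\ge t_v]\,v=w_j,\qquad\text{where } j=\min(\lfloor my\rfloor,m-1).
\]

\noindent\textbf{Proof.} Put $S_{-1}=\emptyset$ and $w_{-1}=0$. We construct sets $S_0\subset\dots\subset S_{m-1}\subset V$ with $\sum_{v\in S_j}v=w_j$ and $\#S_j\le2(j+1)$. Let $u=w_j+w_{j-1}$. If $u=0$, take $S_j=S_{j-1}$. Otherwise $V$ splits into $2m$ pairs $\{v,v+u\}$, each with sum $u$. Since $\#S_{j-1}<2m$, one of the pairs misses $S_{j-1}$, and we adjoin it. Finally, put $t_v=j/m$ if $v$ first appears in $S_j$, and $t_v=3$ if it never appears. \qed

\medskip
Thus $4m$ thresholds store $m$ words of $\log_2(4m)$ bits each. Next we describe $h$ locally by such words, using a coarse and a fine scale as in Yarotsky \cite{Yar}. Let $m$ be a large power of two, let
\[
\eps=\eps_m:=(m^r\log m)^{-s/r},
\]
and let $Q$ be the least power of two with $Q\ge\eps^{-1}\vee\eps^{-1/s}$. Then
\[
m\mid Q,\qquad Q^{-\min(s,1)}\le\eps,\qquad Q\le C(m^r+\eps^{-1}),\qquad \log Q\le C\log m.\tag{2.1}
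\]
A \emph{block} is one of the $m^r$ half-open cubes of side $1/m$ that tile $[0,1)^r$.

\stmt{Lemma 2.3.} There are an integer $q=q(r,s)$ and a Boolean circuit with $O(m)$ gates that have the following property. For each $h\in H^s$ and each block $\Delta$ there is a word $w\in V^q$ such that, for every $\bar z\in\Delta\cap Q^{-1}\mathbb Z^r$, the circuit maps $w$ and the binary digits of $\bar z$ to the digits of an integer $T\in\{0,\dots,Q\}$ with
\[
|T/Q-h(\bar z)|\le C\eps .
\]

\noindent\textbf{Proof.} Let $\bar x$ be the lowest corner of $\Delta$, and write
\[
h(\bar x+\bar u/m)=p(\bar u)+m^{-s}g(\bar u),\qquad \bar u\in\cR,
\]
where $p$ is the Taylor polynomial of degree $d$ of the left side at $\bar u=0$. The coefficients of $p$ are bounded by $1$. The derivatives of $g$ up to order $d$ vanish at $0$, and those of order $d$ have H\"older constant at most $1$. So $g$ lies in a fixed bounded subset of $C^s(\cR)$.

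By ($A_1$), this subset has a $\delta$-net $\{g_\iota\}$ with at most $\sqrt m$ elements, where $\delta=C(\log m)^{-s/r}$. Split $[0,1)^r$ into equal dyadic cubes $\Delta'$, whose number is $\asymp\log m$. On $\Delta'$ the function $g_\iota$ differs by at most $C\delta$ from its Taylor polynomial $p_{\iota,\Delta'}$ of degree $d$ at a corner. For a suitable $\iota$ we therefore have, for all $\Delta'$,
\[
|h(\bar x+\bar u/m)-p(\bar u)-m^{-s}p_{\iota,\Delta'}(\bar u)|\le C\eps,\qquad\bar u\in\Delta'.
\]
All these polynomials have bounded coefficients. Round the coefficients of $p$ and of $m^{-s}p_{\iota,\Delta'}$ to multiples of $1/Q$. This adds an error $O(1/Q)=O(\eps)$.

The word $w$ lists $\iota$ and the rounded coefficients of $p$, which takes $O(\log m)$ bits. The point $\bar u=m(\bar z-\bar x)$ and the cube $\Delta'$ containing it are read off the digits of $\bar z$. The circuit looks up the rounded coefficients of $m^{-s}p_{\iota,\Delta'}$ in a table that does not depend on $h$. The table has $O(\sqrt m\log m)$ rows, with addresses and entries of $O(\log m)$ bits, so it needs $O(\sqrt m\log^2m)$ gates. The circuit then evaluates the two polynomials at $\bar u$, adds the results, rounds to a multiple of $1/Q$ and truncates to $[0,1]$. School arithmetic does this with $O(\log^2m)$ gates. \qed

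\stmt{Proof of Theorem 2.1.} We first build a function $G$ on $[0,2]^r$ from exact tests $[y_i\ge t]$ with $t\in Q^{-1}\mathbb Z$. Define $\bar z=\bar z(\bar y)$ by $Qz_i=\min(\lfloor Qy_i\rfloor,Q-1)$.

\emph{Step 1: the digits of $\bar z$.} The digit of $Qz_i$ with place value $2^l$ is the parity of the number of true tests among $[y_i\ge j2^l/Q]$, $1\le j<Q/2^l$. All digits are therefore obtained with $O(\sum_lQ/2^l)=O(Q)$ tests and gates.

\emph{Step 2: the word of the block containing $\bar z$.} The blocks form $m^{r-1}$ rows parallel to the first axis, each made of $m$ blocks. For each row $k$ and each $i\le q$, apply Lemma 2.2 to the $i$-th components of the $m$ words given by Lemma 2.3. This produces $4qm^r$ numbers $t_{i,k,v}$. They are the only data that depend on $h$.

The indicators of all $2^l$ values of an $l$-bit word are computed with $O(2^l)$ gates, by branching on one bit at a time. So the indicators $\chi_k=[\bar z\text{ lies in row }k]$ cost $O(m^{r-1})$ gates. The bits
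\[
\beta_{i,v}=\bigvee_k\bigl(\chi_k\wedge[y_1\ge t_{i,k,v}]\bigr),\qquad i\le q,\ v\in V,
\]
cost $O(m^r)$ gates. By Lemma 2.2, the $i$-th component of the required word is $\sum_v\beta_{i,v}v$. These sums cost $O(m\log m)=O(m^r)$ gates, because $r\ge2$.

\emph{Step 3: the output.} Compute $T$ by Lemma 2.3, compute all the indicators $[T=j]$, and put
\[
G(\bar y)=\bigvee_{j=0}^Q\Bigl(\frac jQ\wedge[T=j]\Bigr)=\frac TQ .
\]
This takes $O(Q)$ further operations, and
\[
|G(\bar y)-h(\bar z(\bar y))|\le C\eps,\qquad\bar y\in[0,2]^r.\tag{2.2}
\]
Now compute with every Boolean gate also its complement, by De Morgan's laws. This removes all negations and at most doubles the size. Thus $G$ is obtained from constants and the tests $[y_i\ge t]$, $[y_i<t]$ by $O(m^r+Q)$ maxima and minima, arranged independently of $h$.

\emph{Step 4: from tests to neurons.} Let $\tau=1/(4(r+1)Q)$, and choose $A>0$ with $\mu(-A\tau)\le\eps$ and $\mu(A\tau)\ge1-\eps$. Replace
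\[
[y_i\ge t]\ \text{ by }\ \mu\bigl(A(y_i-t-\tau)\bigr),\qquad [y_i<t]\ \text{ by }\ \mu\bigl(A(t-y_i-\tau)\bigr),
\]
and call the resulting network $\widetilde G$. Each neuron is everywhere at most its test plus $\eps$. It is at least its test minus $\eps$ when $|y_i-t|\ge2\tau$. Call a point \emph{good} if all its coordinates are at distance at least $2\tau$ from $Q^{-1}\mathbb Z$. By ($C_1$),
\[
\widetilde G\le G+\eps\ \text{ on }[0,2]^r,\qquad \widetilde G\ge G-\eps\ \text{ at good points}.\tag{2.3}
\]

The remaining points are handled by diagonal shifts, a device that goes back to Kolmogorov \cite{Kol}. For $\bar y\in\cR$ put $\bar y^{(j)}=\bar y+4j\tau(1,\dots,1)$, and define
\[
\mathcal W(h;\bar y)=\bigvee_{j=0}^r\widetilde G(\bar y^{(j)}).
\]
Modulo $1/Q$, the numbers $y_i+4j\tau$ are equally spaced with gap $4\tau$. Each of the $r$ coordinates therefore spoils at most one index $j$, and some $\bar y^{(j)}$ is good. Also $|\bar z(\bar y^{(j)})-\bar y|\le\sqrt r/Q$ for all $j$. From (2.1)--(2.3) we get $|\mathcal W(h;\bar y)-h(\bar y)|\le C\eps$ on $\cR$.

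\emph{Step 5: the choice of $m$.} The size of $\mathcal W(h)$ is at most $C_0(m^r+\eps_m^{-1})$. For large $N$, let $m$ be the largest power of two for which this is at most $N$. Since $\eps_{2m}\asymp\eps_m$, maximality gives $m^r\ge cN$ or $\eps_m^{-1}\ge cN$. In both cases $\eps_m\le C((N\log N)^{-s/r}+N^{-1})$. For bounded $N$ a constant network suffices. Under (b) we may take $A=C\eps^{-1/\alpha}/\tau$, which gives the last assertion. \qed

\heading{3. Optimality of the rate for multivariate max-min neural networks}

Here we show that neither term in Theorem 2.1 can be improved. This holds even when the whole network depends on $h$ and its weights are unrestricted.

\stmt{Theorem 3.1.} We have $E_1(\cM_N)\ge c(N\log N)^{-s/r}$. Under (a) we also have $E_1(\cM_N)\ge c/N$, and hence (1.2) holds for $1\le p\le\infty$.

\medskip
The first bound rests on the usual family of bumps, which is needed again in Section 4. Let $m\ge1$ be an integer and $P=m^r$. Let $\bar x_1,\dots,\bar x_P$ be the centres of the cubes of side $1/m$ that tile $\cR$. Fix a smooth $\psi:\R^r\to[0,1]$ that is supported in $(-\frac12,\frac12)^r$ and equals $1$ on $[-\frac14,\frac14]^r$. If $\kappa=\kappa(r,s)>0$ is small, then all the functions
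\[
h_\theta(\bar y)=\frac12+\kappa m^{-s}\sum_{k=1}^P\theta_k\,\psi\bigl(m(\bar y-\bar x_k)\bigr),\qquad\theta\in\{-1,1\}^P,
\]
belong to $H^s$. Put $U_0=[-\frac1{8m},\frac1{8m}]^r$ and $U=\bigcup_k(\bar x_k+U_0)$. For $\bar u\in U_0$, the \emph{$\bar u$-pattern} of a function $G$ is the vector whose $k$-th entry is $1$ if $G(\bar x_k+\bar u)>\frac12$, and $-1$ otherwise.

\stmt{Lemma 3.2.} Let $G_\theta$, $\theta\in\{-1,1\}^P$, be measurable functions on $U$. Suppose that for each $\bar u\in U_0$ they have at most $\frac12e^{P/8}$ different $\bar u$-patterns. Then
\[
\max_\theta\|h_\theta-G_\theta\|_{L^1(U)}\ge c_0m^{-s},\qquad c_0=4^{-r}\kappa/8 .
\]

\noindent\textbf{Proof.} Fix $\bar u$. By ($A_4$), for at least half of all $\theta$ the $\bar u$-pattern of $G_\theta$ differs from $\theta$ in more than $P/4$ places. At each such place $k$ we have $|h_\theta-G_\theta|(\bar x_k+\bar u)\ge\kappa m^{-s}$. So the mean over $\theta$ of $\sum_k|h_\theta-G_\theta|(\bar x_k+\bar u)$ is at least $\kappa m^{-s}P/8$. Integrate over $U_0$, whose volume is $4^{-r}/P$. \qed

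\stmt{Proof of Theorem 3.1.} Let $g_1,\dots,g_N$ be a max-min network; a shorter list can be padded by using $g\vee g=g$. If $g_i$ is a neuron or a constant, then $\{g_i>\frac12\}$ is a half-space, the empty set or the whole space. Otherwise it is the union or intersection of two earlier sets of this kind. By ($A_2$), the members of $\cM_N$ have at most
\[
\bigl((P+1)^{r+1}+2N^2\bigr)^N
\]
different $\bar u$-patterns. Take $m=\lceil(KN\log N)^{1/r}\rceil$ with $K\ge1$. The logarithm of this number is at most $C(1+\log K)N\log N$. For a large constant $K$ it is smaller than $P/8-\log2$, and Lemma 3.2 gives the first bound.

Now assume (a). Let $I$ be a compact interval on which $\mu$ is $C^2$ and $\mu'>0$. Let $\lambda:\mu(I)\to I$ be the inverse function, $t_0$ an interior point of $\mu(I)$, and $\bar y_0$ the centre of $\cR$. For small $\kappa'>0$ the function
\[
h(\bar y)=t_0+\kappa'|\bar y-\bar y_0|^2
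\]
belongs to $H^s$. The Hessian of $g=\lambda\circ h$ at $\bar y_0$ is $2\kappa'\lambda'(t_0)$ times the identity. Choose a closed ball $D\subset\cR$ about $\bar y_0$ and numbers $c_1,\eps_0>0$ such that, on $D$, the Hessian of $g$ is at least $c_1$ times the identity and $[h-\eps_0,h+\eps_0]$ lies in the interior of $\mu(I)$.

We claim that for every affine function $\ell$ and every $\eta>0$,
\[
\operatorname{vol}\{\bar y\in D:\ |g(\bar y)-\ell(\bar y)|\le\eta\}\le C\eta.\tag{3.1}
\]
Use polar coordinates about the point where $g-\ell$ attains its minimum on $D$. Let $f(\rho)$ be the restriction of $g-\ell$ to the part of a ray that lies in $D$. Then $f'(0)\ge0$ and $f''\ge c_1$. Since $\rho\le1$ and $r\ge2$, we obtain $\rho^{r-1}\le\rho\le f'(\rho)/c_1$. Hence $\int[\,|f|\le\eta\,]\rho^{r-1}d\rho\le2\eta/c_1$, which proves (3.1).

Let $F\in\cM_N$ and $\eps\le\eps_0$, and let $\bar y\in D$ satisfy $|F(\bar y)-h(\bar y)|\le\eps$. Then $|\lambda(F(\bar y))-g(\bar y)|\le C\eps$. By ($C_2$), $F(\bar y)$ is one of the constants or one of the values $\mu(\bar a\cdot\bar y+b)$. In the second case the monotonicity of $\mu$ gives $\lambda(F(\bar y))=\bar a\cdot\bar y+b$. So $\bar y$ lies in one of at most $N$ sets of the form (3.1) with $\eta=C\eps$. Their total volume is at most $CN\eps$. For $\eps=c/N$ with small $c$, this is at most half the volume of $D$. Therefore $\|F-h\|_1\ge\frac12\eps\operatorname{vol}D$. \qed

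\stmt{Remark 3.3.} An operator that uses only the values of $h$ at $N$ given points has error at least $cN^{-s/r}$ on $H^s$. Indeed, take $m=\lceil(2N)^{1/r}\rceil$. At least half of the bumps vanish at all the sample points, and changing their signs does not change the data. This applies to the operators of \cite{Ana,CS,CV,YSD}. The map $h\mapsto\mathcal W_N(h)$ uses more information about $h$, and we do not claim that it is continuous or pseudo-linear.

\heading{4. Lower rate of approximation for classical sigmoidal neural networks}

We turn to the sums (1.1). Only their output coefficients are restricted.

\stmt{Theorem 4.1.} Let $\mu$ satisfy (b) and (c). Then
\[
E_1(\cS_N(B))\ge c\,\bigl(N\log\log(NB)\bigr)^{-s/r}.
\]

As in \cite{MM}, we count patterns by Warren's theorem. There the polynomials have a degree that is a power of $N$. We first smooth the network, and then divide the parameters of a neuron into about $m^r$ cells, on each of which a logarithmic degree suffices. Choosing the cells costs little, because their order does not matter. Permutation symmetry has also been used to improve covering numbers of ReLU networks, see \cite{DSX}.

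\stmt{Proof.} Since $\cS_N(B)$ increases with $N$, it is enough to treat large $N$. Put
\[
L=\log(NB),\qquad \eta=e^{-(2s+2)L},\qquad m=\lceil(KN\log L)^{1/r}\rceil,\qquad\tau=\frac1{mL}.
\]
The constant $K\ge1$ is chosen at the end, and the constants $c,C$ in Steps 1--3 do not depend on it. For $N\ge N_0(K)$ we have $m\le e^{2L}$, and so
\[
NB\eta\le e^{-L}m^{-s}.\tag{4.1}
\]
Let $P$, $h_\theta$ and $U$ be as in Section 3, and let $F\in\cS_N(B)$.

\emph{Step 1: normalizing the hidden parameters.} Let $R=\eta^{-2-2/\alpha}$. If a neuron has $|(\bar a,b)|>R$, multiply $(\bar a,b)$ by a positive number so that its length becomes $R$. To estimate the change, put $\ell(\bar y)=(\bar a\cdot\bar y+b)/|(\bar a,b)|$. If the set $\{\bar y\in\cR:|\ell(\bar y)|\le R^{-1/2}\}$ is not empty, then $|\nabla\ell|\ge c$. So this set has volume at most $CR^{-1/2}\le C\eta$. Outside it, (b) shows that the old and the new neuron are both within $CR^{-\alpha/2}\le C\eta$ of $[\ell>0]$. The neuron thus changes by at most $C\eta$ in $L^1(\cR)$.

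Collect the neurons with $\bar a=0$ into a constant $c_*$. By (c), split each of the others into $J$ \emph{atoms} $\sigma(\bar a\cdot\bar y+b)$, where $\sigma\in\{\sigma_1,\dots,\sigma_J\}$. If an atom has $|(\bar a,b)|<\eta$, multiply $(\bar a,b)$ by a positive number so that its length becomes $\eta$. The sign of the argument is unchanged, and $\sigma'$ is bounded near $0$ on each side. So the atom changes by at most $C\eta$ on $\cR$.

We obtain a function $F^*$ with $\|F-F^*\|_1\le CNB\eta$. It is the sum of a constant $|c_*|\le e^{CL}$ and of $n=JN$ atoms, with coefficients bounded by $B$ (some may be zero) and with
\[
e^{-CL}\le|(\bar a,b)|\le e^{CL}.
\]

\emph{Step 2: smoothing.} Let $g_\tau$ be the centred Gaussian density on $\R^r$ with variance $\tau^2$ in each coordinate, and put
\[
\mathcal Tf(\bar x)=\int_{\cR}f(\bar y)\,g_\tau(\bar x-\bar y)\,d\bar y,\qquad\bar x\in U.
\]
Then $\|\mathcal Tf\|_{L^1(U)}\le\|f\|_1$. The ball of radius $1/(8m)$ about $\bar x\in U$ lies in $\cR$, and each $h_\theta$ is constant on it. Moreover,
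\[
\int_{|\bar v|>1/(8m)}(1+|\bar v|)^\nu g_\tau(\bar v)\,d\bar v\le Ce^{-cL^2}.
\]
For large $L$ it follows that $|\mathcal Th_\theta-h_\theta|\le\eta$ and $|\mathcal Tc_*-c_*|\le\eta$ on $U$. It also follows that, when $f$ is an atom, extending the integral from $\cR$ to $\R^r$ changes it by at most $e^{CL-cL^2}\le\eta$.

\emph{Step 3: cells.} Consider first an atom with $|b|\le4\sqrt r\,|\bar a|$. Write its argument as $e^\lambda(\bar\omega\cdot\bar y+\beta)$, where
\[
|\lambda|\le CL,\qquad|\bar\omega|=1,\qquad|\beta|\le4\sqrt r.\tag{4.2}
\]
Its convolution with $g_\tau$ over $\R^r$, evaluated at $\bar x\in U$, is
\[
\Phi(\lambda,\bar\omega,\beta;\bar x)=\frac1{\sqrt{2\pi}\,\tau}\int_{\R}\sigma(e^\lambda t)\exp\Bigl(-\frac{(t-\bar\omega\cdot\bar x-\beta)^2}{2\tau^2}\Bigr)dt .
\]
By (c), the right side is holomorphic in $(\lambda,\bar\omega,\beta)\in\mathbb C^{r+2}$ for $|\operatorname{Im}\lambda|<\vartheta$. Take a polydisc centred at a point of (4.2), with radius $\vartheta/2$ in $\lambda$ and radius $\tau$ in each other variable. On it $|\operatorname{Im}(\bar\omega\cdot\bar x+\beta)|\le(r+1)\tau$. So the modulus of the Gaussian factor is at most $e^{(r+1)^2/2}$ times a real Gaussian with bounded centre, and $|\Phi|\le e^{CL}$. The pair $(\bar\omega,\beta)$ ranges over a cylinder of dimension $r$. Hence the set (4.2) is covered by at most $CL\tau^{-r}$ such polydiscs with their radii halved.

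Next consider an atom with $|b|>4\sqrt r\,|\bar a|$. Its argument is $\pm e^\lambda(1+\bar w\cdot\bar y)$, where $|\lambda|\le CL$ and $|\bar w|\le1/(4\sqrt r)$. Here let $\Phi(\lambda,\bar w;\bar x)$ be the image of the atom under $\mathcal T$. Since $1+\bar w\cdot\bar y\ge\frac34$ on $\cR$, the argument stays in $\Omega$ when $(\lambda,\bar w)$ moves in a polydisc of a small fixed radius. On this polydisc $\Phi$ is holomorphic and bounded by $e^{CL}$. At most $CL$ halved polydiscs cover these parameters.

A \emph{cell} is a choice of $\sigma$, of one of the two cases (with the sign, in the second), and of one halved polydisc of the corresponding cover. The number of cells is
\[
Z\le CL\,(mL)^r .
\]
By Cauchy's estimates, on a halved polydisc $\Phi$ differs from its Taylor polynomial of total degree $D$ by at most $e^{CL}\sum_{j>D}(j+1)^{r+1}2^{-j}$. This is at most $\eta$ for some $D\le CL$, uniformly in $\bar x\in U$. The Taylor coefficients are real and continuous in $\bar x$, and they depend only on the cell and on $\bar x$.

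Assign each atom of $F^*$ to a cell that contains its parameters. Let $G$ be the function on $U$ obtained from $F^*$ by replacing each atom by the corresponding Taylor polynomial. Then $|G-\mathcal TF^*|\le CNB\eta$ on $U$. With Steps 1 and 2 and (4.1), this gives
\[
\|h_\theta-G\|_{L^1(U)}\le\|h_\theta-F\|_1+Ce^{-L}m^{-s}\qquad\text{for all }\theta.\tag{4.3}
\]

\emph{Step 4: counting.} The function $G$ does not change when the atoms are permuted. We may therefore list their cells in a fixed order. Since $m^r\le2^rKN\log L$, the number of possible lists is
\[
\binom{Z+n-1}{n}\le\Bigl(\frac{e(Z+n)}n\Bigr)^n\le(CKL^{r+2})^n .
\]
Fix a list and $\bar u\in U_0$. The $P$ numbers $G(\bar x_k+\bar u)-\frac12$ are then fixed polynomials of degree at most $D+1$ in $v=(r+3)n+1$ real variables: $c_*$, the coefficients of the atoms, and their parameters. For large $K$ we have $v\le P$, and ($A_3$) allows at most $(CKL^2)^v$ patterns.

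So the logarithm of the number of all $\bar u$-patterns of the functions $G$ is at most $C(1+\log K)N\log L$, with $C$ independent of $K$. As $P\ge KN\log L$, we can fix $K$ so that this is smaller than $P/8-\log2$.

Now choose any $F_\theta\in\cS_N(B)$ for each $\theta$, and apply Lemma 3.2 to the associated functions $G_\theta$. By (4.3), for large $N$ some $\theta$ satisfies $\|h_\theta-F_\theta\|_1\ge\frac12c_0m^{-s}$. This is the assertion. \qed

\medskip
Theorems 2.1 and 4.1 give the comparison announced in the introduction.

\stmt{Corollary 4.2.} Let $\mu$ satisfy (b) and (c), and let $0<s<r$. Then
\[
E_\infty(\cM_N)\le C\Bigl(\frac{\log\log(NB)}{\log N}\Bigr)^{s/r}E_1(\cS_N(B)).
\]
The factor in front of $E_1$ tends to $0$ whenever $B\le\exp(N^{o(1)})$.

\stmt{Remark 4.3.} The sigmoidal shape and condition (b) served only to bound the hidden parameters in Step 1. Theorem 4.1 therefore holds for every activation that satisfies (c), provided that $|\bar a_i|$ and $|b_i|$ are also bounded by $B$. This covers softplus, SiLU and GELU.

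\heading{5. Examples}

We first check our conditions for the sigmoidal functions considered in \cite{YSD}. The logistic function $\mu_\ell(y)=1/(1+e^{-y})$ has its poles on the imaginary axis, and both $\mu_\ell$ and $\mu_\ell'$ are bounded on $\Omega$. It satisfies (a)--(c), and so does $(1+\tanh y)/2=\mu_\ell(2y)$. The ramp function equals $(y+\frac12)_+-(y-\frac12)_+$, so it satisfies (a)--(c) with $J=2$. The Gompertz functions satisfy (a), so (1.2) holds for them. A step function with finitely many values satisfies (b) and (c), but not (a). For it (1.2) is still true: a member of $\cM_N$ then takes $O(N)$ values, and so it has $L^1$ distance at least $c/N$ from $h(\bar y)=y_1$.

The next two theorems test the strength of Theorem 4.1. The first is Mhaskar's estimate \cite{Mha} with a polynomial bound on the coefficients. Related results, also with a logarithmically corrected slope, are in \cite{FW}. We include a proof in the form that we need.

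\stmt{Theorem 5.1.} For $\mu=\mu_\ell$ there is $A=A(r,s)$ such that $E_\infty(\cS_N(N^A))\le CN^{-s/r}$.

\stmt{Theorem 5.2.} There is a strictly increasing sigmoidal function $\mu_*$, independent of $r$ and $s$, that satisfies (a)--(c) and has the following property. For large $N$ and $\exp(\log^{15}N)\le B\le e^N$,
\[
E_1(\cS_N(B))\asymp(N\log\log B)^{-s/r}.
\]

Both proofs use a decomposition into ridge functions of the kind developed by Petrushev \cite{Pet} and Cand\`es \cite{Can}. Extend $h\in H^s$ to a function on $\R^r$ with support in $[-1,2]^r$ and $C^s$ norm at most $C$. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For a smooth, real, even $\chi$ supported in $[-1,1]$, let $h^{\chi,n}$ have Fourier transform $\chi(|\xi|/n)\hat h(\xi)$. Fix such a function $\chi_0$ that equals $1$ on $[-\frac12,\frac12]$. The associated kernel is a Schwartz function with integral $1$ and vanishing moments, which gives the standard estimates
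\[
\sup|h-h^{\chi_0,n}|\le Cn^{-s},\qquad\int_{|\xi|\ge n/8}|\hat h|^2\le Cn^{-2s}.\tag{5.1}
\]

\stmt{Lemma 5.3.} For every integer $n\ge1$ there are $O(n^{r-1})$ unit vectors $\bar\omega_j$ and weights $w_j>0$ with $\sum w_j\le C$ that have the following properties.
\begin{itemize}
\item[($B_1$)] For fixed $\chi$, on $\cR$ we have $h^{\chi,n}(\bar y)=\sum_jw_jg_j(\bar\omega_j\cdot\bar y)+O(n^re^{-n})$, where
\[
g_j(t)=\frac1{2(2\pi)^r}\int_{-n}^n\chi(\rho/n)\,\hat h(\rho\bar\omega_j)\,|\rho|^{r-1}e^{i\rho t}\,d\rho .
\]
\item[($B_2$)] If $f\in L^2(\R^r)$ is supported in $[-1,2]^r$, then
\[
\sum_jw_j\int_{n/8\le|\rho|\le2n}|\hat f(\rho\bar\omega_j)|^2d\rho\le Cn^{1-r}\int_{|\xi|\ge n/8}|\hat f|^2+Cne^{-n}\int|f|^2 .
\]
\end{itemize}

\noindent\textbf{Proof.} If $|\bar v|\le6\sqrt r\,n$, then on the unit sphere $e^{i\bar\omega\cdot\bar v}$ is within $e^{-n}$ of its Taylor polynomial in $\bar\omega$ of degree $\lceil Cn\rceil$. On the sphere, the polynomials of this degree form a space of dimension $O(n^{r-1})$. Carath\'eodory's theorem gives a positive cubature formula with $O(n^{r-1})$ nodes that is exact on this space. It integrates all the above exponentials with error $O(e^{-n})$. For $|\rho|\le2n$ and $\bar y\in\cR$, apply it to
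\[
\hat h(\rho\bar\omega)e^{i\rho\bar\omega\cdot\bar y}=\int h(\bar z)e^{i\rho\bar\omega\cdot(\bar y-\bar z)}d\bar z,\qquad
|\hat f(\rho\bar\omega)|^2=\iint f(\bar z)\overline{f(\bar x)}e^{i\rho\bar\omega\cdot(\bar x-\bar z)}d\bar z\,d\bar x .
\]
Both claims now follow by integration in polar coordinates. \qed

\stmt{Proof of Theorem 5.1.} Let $n$ be large, $\Gamma=r+s$ and $a=n/(\Gamma\log n)$. Put
\[
\varphi(t)=\mu_\ell\bigl(a(t+\tfrac1{2n})\bigr)-\mu_\ell\bigl(a(t-\tfrac1{2n})\bigr),\qquad\text{so that}\qquad
\hat\varphi(\xi)=\frac{2\pi}{a}\,\frac{\sin(\xi/2n)}{\sinh(\pi\xi/a)} .
\]
For $|\rho|\le n$ we have $n\hat\varphi(\rho)\ge\frac12n^{-\pi\Gamma}$. Since $\sinh x/\sinh y\le e^{x-y}$ for $0<x\le y$, we also have $|\hat\varphi(\rho+2\pi ln)|\le n^{-\Gamma|l|}\hat\varphi(\rho)$ for $l\in\mathbb Z$. Poisson's summation formula yields
\[
\frac1{n\hat\varphi(\rho)}\sum_{k\in\mathbb Z}e^{i\rho k/n}\varphi(t-k/n)=e^{i\rho t}+O(n^{-\Gamma}).
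\]
For $|t|\le\sqrt r$, the values $\varphi(t-k/n)$ with $|k|>(\sqrt r+2)n$ add up to at most $2e^{-a}$, by telescoping. These terms can be dropped without changing the error bound.

Insert this formula in ($B_1$) with $\chi=\chi_0$, and take real parts. We get a sum of $O(n^r)$ logistic neurons with coefficients $O(n^{r+\pi\Gamma})$. By (5.1), its distance from $h$ on $\cR$ is $O(n^{-s}+n^{r-\Gamma})=O(n^{-s})$. Take $n=\lfloor cN^{1/r}\rfloor$; for bounded $N$, use the zero function. \qed

\stmt{Proof of Theorem 5.2.} In view of Theorem 4.1, we need only construct $\mu_*$ and prove the upper bound. Like Maiorov and Pinkus \cite{MP}, we store a list of functions inside the activation. To keep (b) and (c), we store them at different scales.

\emph{Step 1: the list.} Choose real functions $\varphi_0,\varphi_1$ as follows. The transform $\hat\varphi_0$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. The transform $\hat\varphi_1$ is supported in $\frac18\le|\rho|\le2$ and equals $1$ for $\frac14\le|\rho|\le1$. Taking these cutoffs in a Gevrey class of index less than $2$, we have $|\varphi_i(t)|\le Ce^{-\sqrt{|t|}}$ on $\R$. Also $|\varphi_i(z)|+|\varphi_i'(z)|\le Ce^{2|\operatorname{Im}z|}$ on $\mathbb C$.

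For $K\ge1$, let $\mathcal V_K$ be a $\frac12$-net in the unit sphere of $\R^K$ with at most $5^K$ elements. The \emph{profiles of level $K$} are $\varphi_0$ and the functions $\sum_{k=1}^Kv_k\varphi_1(t-k)$, $v\in\mathcal V_K$. Label them $f_j$, using distinct even indices $j\in[16^K,16^{K+1})$, and put $f_j=0$ for all unused $j\ge1$. Define
\[
\psi_j(z)=f_j(z)\Bigl(1-\bigl(1-e^{-z^2/(16j^4)}\bigr)^j\Bigr).
\]
For real $|t|\le2j^2$ the second factor is within $4^{-j}$ of $1$. For $|t|\ge2j^2$ we have $|f_j(t)|\le Cje^{-j}$. Hence
\[
\sup_{\R}|\psi_j-f_j|\le Ce^{-j/2}.\tag{5.2}
\]
Take $\vartheta=\pi/6$, so that $\operatorname{Re}z^2\ge|z|^2/2$ on $\Omega$. There the second factor and its derivative are bounded by $C^j(1+|z|)e^{-|z|^2/(32j^4)}$. Therefore
\[
(1+|z|)^2\bigl(|\psi_j(z)|+|\psi_j'(z)|\bigr)\le A_j:=e^{Cj^4},\qquad z\in\Omega .
\]

\emph{Step 2: the activation.} Put
\[
\Theta_j(y)=\frac12+\frac{\arctan y}\pi+\frac{\psi_j(y)}{8A_j},\qquad
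\mu_*(y)=\sum_{j\ge1}\delta_j\Theta_j(y/R_j),
\]
where $R_j=e^{4j^6}$ and $\delta_j=ce^{-j^6}$, with $c$ chosen so that $\sum\delta_j=1$. Each $\Theta_j$ is sigmoidal with positive derivative. The functions $\Theta_j$ and $\Theta_j'$ are bounded on $\Omega$ uniformly in $j$, and $|\Theta_j(y)-[y>0]|\le C/(1+|y|)$. So $\mu_*$ is strictly increasing and satisfies (a) and (c). It satisfies (b) with $\alpha=\frac18$, because $\sum\delta_jR_j^{1/8}<\infty$.

For $j\ge2$ and $t\ne0$,
\begin{align*}
\Bigl|\mu_*(R_jt)-[t>0]\sum_{i<j}\delta_i-\delta_j\Theta_j(t)\Bigr|
&\le C\sum_{i<j}\delta_i\Bigl(\frac{R_i}{R_j|t|}\Bigr)^{1/2}+\sum_{i>j}\delta_i\\
&\le C\delta_je^{-j^5}\bigl(1+|t|^{-1/2}\bigr).
\end{align*}
Let $t=\bar a\cdot\bar y+b$ with $|\bar a|\ge1$. Then $|t|^{-1/2}$ has bounded integral over $\cR$. Also $\mu_*(Rt)\to[t>0]$ in $L^1(\cR)$ as $R\to\infty$. So two neurons, with coefficients at most $1/\delta_j$, reproduce $\Theta_j(t)$ within $Ce^{-j^5}$ in $L^1(\cR)$.

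For even $j$ we have $\psi_j=8A_j(\Theta_j-\Theta_{j+1})$. By (5.2), four neurons with coefficients at most $e^{Cj^6}$ therefore reproduce $f_j(\bar a\cdot\bar y+b)$ within $Ce^{-j/2}$ in $L^1(\cR)$.

\emph{Step 3: expansion in profiles.} Define $K$ by $16^K\le(\log B)^{1/7}<16^{K+1}$. For large $N$,
\[
K\asymp\log\log B,\qquad K\le\log N,\qquad 16^K\ge\log^2N .
\]
Let $M$ be the largest power of four with $M^r\le c_2NK$, where $c_2$ is a small constant. With $\chi_1(\rho)=\chi_0(\rho)-\chi_0(2\rho)$ we have
\[
h^{\chi_0,M}=h^{\chi_0,\sqrt M}+\sum_nh^{\chi_1,n},
\]
where $n$ runs over the powers of two in $(\sqrt M,M]$. Apply ($B_1$) to each term $h^{\chi_i,n}$, including the first, for which $n=\sqrt M$. The sampling theorem gives
\[
g_j(t)=\sum_kc_{jk}\varphi_i(nt-k),\qquad c_{jk}=g_j(k/n)=O(n^r).
\]
For $|t|\le\sqrt r$ we drop the terms with $|k|>(\sqrt r+1)n$. The resulting errors, like those in ($B_1$), decay faster than any power of $M$. The term $h^{\chi_0,\sqrt M}$ is now expressed by $O(M^{r/2})$ ridge functions with profile $\varphi_0$.

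For a term $h^{\chi_1,n}$, Parseval's identity, ($B_2$) and (5.1) give
\[
\sum_jw_j\sum_kc_{jk}^2\le n\sum_jw_j\int_{\R}g_j^2\le Cn^{2r-1}\,n^{1-r}\,n^{-2s}=Cn^{r-2s}.\tag{5.3}
\]
Moreover, for any finitely many real numbers $e_{jk}$,
\[
\Bigl\|\sum_jw_j\sum_ke_{jk}\,\varphi_1(n\bar\omega_j\cdot\bar y-k)\Bigr\|_2^2\le Cn^{-r}\sum_jw_j\sum_ke_{jk}^2.\tag{5.4}
\]
To see this, put $e_j(t)=\sum_ke_{jk}\varphi_1(nt-k)$. Then $\hat e_j$ is supported in $n/8\le|\rho|\le2n$, and $\int|\hat e_j|^2\le Cn^{-1}\sum_ke_{jk}^2$. The integral of the function in (5.4) against $f\in L^2(\cR)$ equals $\frac1{2\pi}\sum_jw_j\int\hat e_j(\rho)\hat f(-\rho\bar\omega_j)\,d\rho$. The Cauchy--Schwarz inequality and ($B_2$) now give (5.4).

Cut each sequence $(c_{jk})_k$ into $O(n/K)$ strings of $K$ consecutive terms, padding with zeros. Subtracting a multiple of an element of $\mathcal V_K$ at least halves the length of any vector in $\R^K$. So a combination of $l$ elements of $\mathcal V_K$ approximates a string with relative error $2^{-l}$, and its coefficients are at most the length of the string. Take $l=\lceil(s+1)\log_2(2M/n)\rceil$. By (5.3) and (5.4), the error made in $h^{\chi_1,n}$ is at most $CM^{-s}(n/M)$ in $L^2(\cR)$.

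Summing over $n$ and using (5.1), we approximate $h$ within $CM^{-s}$ by a combination of
\[
O(M^{r/2})+\sum_nO\Bigl(\frac{n^r}K\log\frac{2M}n\Bigr)=O(M^r/K)
\]
ridge functions with profiles of level $K$. Their coefficients are at most $N^C$.

\emph{Step 4: the network.} Replace each of these ridge functions by four neurons, as in Step 2. For small $c_2$ at most $N$ neurons are used. Their coefficients are at most $N^C\exp(C(\log B)^{6/7})\le B$. The additional error is at most $N^C\exp(-\frac12\log^2N)$. The total $L^1$ error is thus $O(M^{-s})=O((NK)^{-s/r})$. \qed

\medskip
Taking $B=\exp(N^\delta)$, $0<\delta\le1$, in Theorem 5.2 shows that the growth condition in Corollary 4.2 cannot be relaxed to this size under (a)--(c). For the logistic function, (1.2), Corollary 4.2 and Theorem 5.1 locate the change of regime.

\stmt{Corollary 5.4.} Let $\mu=\mu_\ell$, $1\le p\le\infty$ and $N^A\le B_N\le\exp(N^{o(1)})$, with $A$ as in Theorem 5.1. The ratio $E_p(\cM_N)/E_p(\cS_N(B_N))$ tends to $0$ if $s<r$, is bounded away from $0$ if $s=r$, and tends to $\infty$ if $s>r$.

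\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Orders of the $L^1$ error on $H^s$ for $s<r$.}
\begin{tabular}{lcc}
\hline
Networks of size $N$ & Lower bound & Upper bound\\
\hline
Logistic sums, $B=N^A$ & $(N\log\log N)^{-s/r}$ & $N^{-s/r}$\\
Sums with $\mu_*$, $B=\exp(\log^{15}N)$ & $(N\log\log N)^{-s/r}$ & $(N\log\log N)^{-s/r}$\\
Max-min, any sigmoidal $\mu$ & $(N\log N)^{-s/r}$ & $(N\log N)^{-s/r}$\\
\hline
\end{tabular}
\end{table}

\heading{Conclusion}

We have found the order of approximation by sigmoidal max-min networks for every smoothness $s$ and every dimension $r\ge2$. For $s<r$, a fixed max-min network with adjustable thresholds beats all operators based on $N$ samples by an unbounded factor. It does the same against all sums of $N$ logistic neurons whose coefficients are at most $\exp(N^{o(1)})$. For $s\ge r$ max-min networks saturate at $1/N$, and for $s>r$ logistic sums are better.

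The iterated logarithm in the lower bound for sums is necessary for our class of activations as a whole. We do not know whether it is necessary for the logistic function itself. For logistic sums with completely unrestricted coefficients, our method does not improve the bound of Maiorov and Meir.

\end{document}
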